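# Two Phases of Local Elasticity During Training of Deep ReLU Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Local elasticity, $S_{\rm rel}$, measures how much a gradient step on one input moves the prediction at another. Dan, Mukherjee, Das and Gampa conjectured from experiments that neural regression passes from an elastic phase, where $S_{\rm rel}$ is low, to a lasting inelastic phase. We prove this for wide ReLU nets of every depth $L\ge3$, trained in all layers by gradient flow from Gaussian initialization.

For positive labels we compute $S_{\rm rel}$ in closed form in both phases. The second formula holds until infinite time whenever an explicit O.D.E. keeps its predictions positive, which we verify for a high-dimensional version of the original experiment. The transition has a sharp threshold, at initialization gain $m^{-1/(2L)}$ for width $m$. At depth two, no choice of weights raises $S_{\rm rel}$ at all pairs. We also give a necessary and sufficient condition for the limiting $S_{\rm rel}$ to be non-decreasing at late times.

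## 1 Introduction

Most proofs about the training of deep nets work in a regime where the tangent kernel does not move. Local elasticity [HS20] is a simple probe of what happens outside that regime. One takes a gradient step on an input $x$ and divides the change of the prediction at $x'$ by the change at $x$. We use its limit for small steps.

**Definition 1 ($S_{\rm rel}$).** For a predictor $f(x;w)$ and a training trajectory $w_t$,
$$S_{\rm rel}(t,x',x)=\frac{|\Theta_t(x',x)|}{\Theta_t(x,x)},\qquad \Theta_t(x',x)=\langle\nabla_wf(x';w_t),\nabla_wf(x;w_t)\rangle .$$

The authors of [DMDG21] tracked this quantity while a net of depth five learned $y=\|x\|_1$ from Gaussian inputs. They proposed the following.

**Hypothesis 1.1 (Two phases).** There are an early time interval and a later time $t_*$ such that, at every pair of inputs:

- (a) all values of $S_{\rm rel}$ after $t_*$ exceed its values on the early interval;
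- (b) after $t_*$, $S_{\rm rel}$ has a positive non-decreasing lower bound.

They also asked for a necessary and sufficient condition under which $S_{\rm rel}$ is itself non-decreasing at late times. Their theorems concern a linear layer, one ReLU gate and predictors that are linear in fixed features. A proof for a deep net has to follow a tangent kernel that changes by a constant factor, through the switching of gates, for all time.

### 1.1 An Overview

- In Section 2 we show that one hidden layer cannot produce the transition at all pairs.
- In Section 3 we state the main theorem, which tracks $S_{\rm rel}$ for deep nets.
- In Section 4 we deduce Hypothesis 1.1 for the target $\|x\|_1$ and answer the question about late times.

The longer proofs are in Appendices A and B.

### 1.2 The Training Setup

Let $\sigma$ be the ReLU and
$$f(x;w)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x))\in\mathbb R,$$
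with all hidden widths equal to $m$. The initial entries are independent centered Gaussians of variance $2\varepsilon^2/\text{fan-in}$. All layers share the *gain* $\varepsilon=\varepsilon_m\in(0,1]$. The choice $\varepsilon=1$ is He initialization [HZRS15].

We fix inputs $x_1,\dots,x_n\in\mathbb S^{d-1}$ and labels $y_i>0$. We measure $S_{\rm rel}$ on a finite set $Z\subset\mathbb S^{d-1}$ that contains the training inputs and any chosen test inputs. No two of these points are equal or antipodal. The data and the depth stay fixed as $m\to\infty$.

A *gradient* of $f(x;\cdot)$ means any convex combination of outputs of backpropagation, with $\sigma'(0)\in[0,1]$ chosen freely at each gate. A *trajectory* is an absolutely continuous solution of
$$\dot w=\frac1n\sum_i r_i\,\nabla_wf(x_i;w),\qquad r_i=y_i-f(x_i;w).$$
This includes the Clarke gradient flow of the risk $\mathcal L=\frac1{2n}\sum_ir_i^2$. The chain rule holds almost everywhere along it for every choice of gradient, because an absolutely continuous pre-activation has zero derivative almost everywhere on its zero set. Our results hold for all trajectories and all choices of gradient.

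We write
$$\kappa(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad \kappa'(\cos\theta)=1-\frac\theta\pi$$
for the arc-cosine kernel [CS09] and its derivative.

### 1.3 A Summary of Our Theoretical Results About $S_{\rm rel}$

| Model | Result | Behaviour of $S_{\rm rel}$ |
|---|---|---|
| Depth 2, any weights | Theorem 2.1 | Cannot rise at all pairs |
| Depth $\ge3$, $\varepsilon\gg m^{-1/(2L)}$ | Theorem 3.2 (A) | Frozen for all time |
| Depth $\ge3$, $\varepsilon\ll m^{-1/(2L)}$ | Theorem 3.2 (B), (C) | Two explicit phases |
| Depth $\ge3$, target $\lVert x\rVert_1$ | Theorem 4.1 | Hypothesis 1.1 holds |
| The second phase | Theorem 4.2 | Non-decreasing iff the labels form an eigenvector of the Gram matrix |

### 1.4 A Review of Related Literature

Earlier theory of local elasticity postulates it inside a model of training [ZWS21], relates it to stability [DHS21], or studies a single gradient step [EGNR26]. We know of no earlier proof of Hypothesis 1.1 for a multilayer ReLU net.

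The closest work concerns deep *linear* nets. There, conservation of $W_\ell W_\ell^\top-W_{\ell+1}^\top W_{\ell+1}$ forces rank-one weights [JT19] and gives a closed equation for the predictor [ACH18]. The tangent kernel gains a rank-one term before the risk moves, which [ABP22] call silent alignment. Our limiting O.D.E. and the form of our limiting kernel are theirs. What we prove is that a randomly initialized ReLU net reaches these dynamics and stays there.

For ReLU nets, in general only the diagonal of that matrix is conserved [DHL18]. In [LJ22] low rank is obtained under an assumption of stable gates. The analysis of small initialization in [KH25] needs locally Lipschitz gradients. In [BSJ25] the *optimal* direction of escape from the origin is shown to be nearly rank one in deep layers, without showing that training finds it. Positive correlations between inputs have been used to control gates at depth two [PL21, MZV25].

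Part (A) of our main theorem is the standard lazy training argument [JGH18, ADH+19, COB19], included to locate the threshold. Lemma A.2 adapts the monotone normalized margin of [LL20].

## 2 Analytic Tracking of $S_{\rm rel}$ for Nets with One Hidden Layer

For $L=2$, the initial $S_{\rm rel}$ of a pair at angle $\theta$ tends to $\kappa(\cos\theta)$ as $m\to\infty$. On average this is already the largest possible value.

**Theorem 2.1.** Let $f(x)=\sum_ja_j\sigma(\langle w_j,x\rangle)$, with arbitrary weights and all $w_j\neq0$. Let $(x,x')$ be a uniformly random pair of unit vectors at angle $\theta\le\pi/2$. Then
$$\frac{\mathbb E[\Theta(x,x)\,S_{\rm rel}(x',x)]}{\mathbb E\,\Theta(x,x)}=\kappa(\cos\theta)-\frac{\sin\theta}{\pi}\cdot\frac{d\sum_ja_j^2}{d\sum_ja_j^2+\sum_j\|w_j\|^2}.$$
Hence $S_{\rm rel}$ cannot exceed $\kappa(\cos\theta)$ at all such pairs.

*Proof.* We have
$$\Theta(x',x)=\sum_j\Big[\sigma(\langle w_j,x\rangle)\sigma(\langle w_j,x'\rangle)+a_j^2\cos\theta\;\mathbf 1\{\langle w_j,x\rangle>0,\ \langle w_j,x'\rangle>0\}\Big]\ge0 .$$
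Averaging over rotations of the pair is the same as averaging over rotations of $w_j$. So the two terms have means $\|w_j\|^2\kappa(\cos\theta)/(2d)$ and $a_j^2(\kappa(\cos\theta)-\sin\theta/\pi)/2$. Sum over $j$ and divide by the same sum at $\theta=0$. ∎

## 3 Analytic Tracking of $S_{\rm rel}$ for Gradient Flow on Deep ReLU Nets

**Definition 2 (The elastic profile).** With $\rho_0=\langle x,x'\rangle$ and $\rho_\ell=\kappa(\rho_{\ell-1})$, put
$$S_{\rm el}(x',x)=\frac1{L-1}\sum_{\ell=1}^{L-1}\rho_\ell\prod_{j=\ell}^{L-2}\kappa'(\rho_j).$$

**Definition 3 (The inelastic curve).** Let $D\ge2$. Let $k$ be a kernel with $k(x,x)=1$ that is positive on $Z\times Z$ and has an invertible Gram matrix $\mathbf K=[k(x_i,x_j)]$. In its reproducing kernel Hilbert space, solve
$$\frac{dv_s}{ds}=\frac1n\sum_i\big(y_i-F_s(x_i)\big)\,k(x_i,\cdot),\qquad F_s=\|v_s\|^{D-1}v_s,\qquad v_0=0. \tag{1}$$
With $\hat v_s=v_s/\|v_s\|$, put
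$$S_s(x',x)=\frac{k(x',x)+(D-1)\,\hat v_s(x')\,\hat v_s(x)}{1+(D-1)\,\hat v_s(x)^2}. \tag{2}$$
Let $s_+\in(0,\infty]$ be the first $s>0$ at which $v_s$ vanishes at a point of $Z$. We say that the curve *stays positive* if $\inf_{s>0,\,x\in Z}\hat v_s(x)>0$.

The kernel $k(x,x')=\kappa(\langle x,x'\rangle)$ always qualifies. Its Gram matrix is invertible because the functions $w\mapsto\sigma(\langle w,x_i\rangle)$ have their kinks on distinct hyperplanes.

Let $F_*$ be the interpolant of least norm. Let $e=\sum_ip_ik(x_i,\cdot)$, where $p>0$ is the Perron vector of $\mathbf K$, scaled so that $\|e\|=1$. Let $\omega$ be the angle between $F_*$ and $e$.

**Lemma 3.1.** The norm $\|v_s\|$ is strictly increasing, $F_s\to F_*$, and the angle between $v_s$ and $e$ never exceeds $\omega$. The curve stays positive in each of these cases:

- (a) $\sin\omega<\min_Ze$;
- (b) the training inputs are equiangular and $F_*>0$ on $Z$.

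When $Z$ is the training set, case (b) allows every positive label vector.

**Theorem 3.2 (The dynamics of $S_{\rm rel}$).** Let $L\ge3$ and $\xi>0$. The following hold for all $x,x'\in Z$, with probability tending to one as $m\to\infty$.

**(A)** If $\varepsilon^L\sqrt m\to\infty$, then $|S_{\rm rel}(t,x',x)-S_{\rm el}(x',x)|\le\xi$ for all $t\ge0$.

**(B)** Suppose $\varepsilon^L\sqrt m\to0$ and $\varepsilon\sqrt m\to\infty$. Take $k(x,x')=\kappa(\langle x,x'\rangle)$ and $D=L-1$, and fix $\bar s\in(0,s_+)$. Then there are times $0<t_1<t_*<\bar t$ and a continuous increasing clock $s(t)$, with $s(t_*)\le\xi$ and $s(\bar t)=\bar s$, such that:

1. **[Early times]** For $t\le t_1$, $\ |S_{\rm rel}(t,x',x)-S_{\rm el}(x',x)|\le\xi$.
2. **[The transition]** $\mathcal L(w_{t_*})\ge\mathcal L(w_0)-\xi$.
3. **[Late times]** For $t_*\le t<\bar t$,
$$|S_{\rm rel}(t,x',x)-S_{s(t)}(x',x)|\le\xi\qquad\text{and}\qquad|f(x;w_t)-F_{s(t)}(x)|\le\xi .$$

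If the curve stays positive, this holds with $\bar s=\bar t=\infty$, and $\mathcal L(w_t)\to0$.

**(C)** Suppose $\varepsilon\sqrt m\to0$, the points of $Z$ have positive inner products, and the training inputs are linearly independent. Then the conclusions of (B) hold with $k(x,x')=\langle x,x'\rangle$ and $D=L$.

In (B), every layer above the first moves by much more than its initial operator norm. In (C), the first layer does too.

*Remark.* The transition in (B) needs no further assumption on the data. As $s\to0$, $\hat v_s$ tends to the normalization of $\sum_iy_ik(x_i,\cdot)$, which is positive on $Z$ and independent of $L$. So $\sqrt{S_{0+}(x',x)S_{0+}(x,x')}\to1$ as $L\to\infty$. In contrast, $S_{\rm el}\to1/4$ for $x\neq x'$ [HWTZ20].

*Remark (The mechanism).* While the residuals are positive, the updates become nonnegative one layer at a time, starting from the output. The activation of a gate on any training input then dominates, up to a constant, all its past activations on all training inputs. So a gate that is off on even one training input has accumulated almost no outgoing weight. Backpropagation may therefore ignore the gates, and the conservation law of linear nets is restored.

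## 4 Analytic Tracking of $S_{\rm rel}$ for Regression on $\|x\|_1$

Define
$$S_{\rm in}(x',x)=\frac{\pi\,\kappa(\langle x,x'\rangle)+L-2}{\pi+L-2}.$$

**Theorem 4.1 (Hypothesis 1.1 holds at every depth $L\ge3$).** For all unit vectors $x\ne x'$, $\ S_{\rm in}(x',x)>S_{\rm el}(x',x)$.

Further, fix $\xi>0$ and a finite configuration of pairwise non-parallel test inputs. Draw the $x_i$ independently and uniformly from $\mathbb S^{d-1}$, and set $y_i=\|x_i\|_1$. Let $n$ be large enough, and then $d$ large enough. With probability at least $1-\xi$ over the sample, the curve in (B) stays positive and $|S_s-S_{\rm in}|\le\xi$ at all test pairs, for all $s>0$.

Take $\xi$ below a third of the smallest gap $S_{\rm in}-S_{\rm el}$ among distinct test inputs. Theorem 3.2 (B) then gives both parts of Hypothesis 1.1 at all these pairs.

At depth five and an orthogonal pair, $S_{\rm rel}$ rises from $0.36$ to $0.65$ and stays there. Both profiles decrease with $\|x-x'\|$, as was also observed in [DMDG21].

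### 4.1 A Necessary and Sufficient Condition for Late Time Monotonicity

**Theorem 4.2.** Let $d\ge3$, and take $k$ and $D$ as in (B). The following are equivalent.

1. There are a nonempty open set $O\subset\mathbb S^{d-1}$ and an open interval of $s$ on which $S_s(x',x)$ is non-decreasing for all $x,x'\in O$.
2. The label vector $y$ is an eigenvector of $\mathbf K$.
3. $S_s$ does not depend on $s$.

So the rise of $S_{\rm rel}$ at all pairs belongs to the transition. Afterwards it either stops or is partly undone.

It can even be undone completely. Take $L=5$, three orthonormal inputs, and labels $(1,\gamma,\gamma)$ with $\gamma>0$ small. Lemma 3.1 (b) applies. At the pair $(x_2,x_3)$, $S_{\rm rel}$ starts near $0.36$, rises to about $(\pi+3)/(\pi^2+3)\approx0.48$, and ends near $1/\pi\approx0.32$. Thus Hypothesis 1.1 (a) does depend on the target.

## 5 Conclusion

We have shown that deep ReLU nets undergo the conjectured transition. Its cause is that the layers above the first collapse to a single linear path, and each of the top $L-2$ layers then adds the same rank-one term to the tangent kernel.

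Our results concern gradient flow on wide nets without biases, and they use the positivity of the labels. They stop at $s_+$ if a prediction reaches zero. In our limit the rise of $S_{\rm rel}$ ends as the risk begins to fall, whereas the two overlap in the experiment of [DMDG21]. The critical gain $\varepsilon\asymp m^{-1/(2L)}$ may capture that overlap. That case, labels of both signs, and the KL version of $S_{\rm rel}$ for classification are not treated here.

## A Proofs of Section 3

For matrices, $\|\cdot\|$ is the operator norm. Constants $c,C>0$ do not depend on $m$, and $o(1)$ refers to $m\to\infty$.

### A.1 Proof of Lemma 3.1

Let $H=\frac1n\sum_ik(x_i,\cdot)\otimes k(x_i,\cdot)$ and $\mu=\|v\|^{D-1}$. Equation (1) reads $\dot v=H(F_*-\mu v)$, and its right side is locally Lipschitz. Since $\dot F=\mu(\dot v+(D-1)\hat v\langle\hat v,\dot v\rangle)$, the risk of $F_s$ satisfies
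$$\dot{\mathcal L}=-\langle\dot v,\dot F\rangle\le-\mu\|\dot v\|^2,\qquad c\mathcal L\le\|\dot v\|^2\le C\mathcal L. \tag{3}$$
So the solution is global. By uniqueness, $\dot v$ never vanishes.

Split $F_*=\sum_jE_j$ into nonzero eigencomponents of $H$, with eigenvalues $\lambda_1>\lambda_2>\dots>0$. Since $\langle F_*,e\rangle=\sum_ip_iy_i>0$, $E_1$ is a positive multiple of $e$. Then $v=\sum_ja_jE_j$, where $a_j>0$ for $s>0$. With $b_j=1-\mu a_j$,
$$\dot a_j=\lambda_jb_j,\qquad \dot b_j=-\mu\lambda_jb_j-\dot\mu a_j,\qquad \frac{d}{ds}(a_j-a_l)=(\lambda_j-\lambda_l)b_j-\lambda_l\mu(a_j-a_l).$$
Suppose $\dot\mu\ge0$ up to time $s$, and $b_j(s)>0$. By the second identity, $b_j$ was positive at all earlier times. The third identity then gives
$$a_l(s)\le a_j(s)\quad\text{and}\quad b_l(s)>0\qquad\text{for all }l>j. \tag{4}$$

Let $\psi=\langle v,\dot v\rangle=\sum_j\lambda_ja_jb_j\|E_j\|^2$. It has the sign of $\dot\mu$ and is positive for small $s>0$. Suppose it has a first zero. At that time (4) gives a $\lambda_*$ with $(\lambda_j-\lambda_*)b_j\le0$ for all $j$. Using $\psi=\dot\mu=0$,
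$$\dot\psi=\|\dot v\|^2-\mu\sum_j(\lambda_j-\lambda_*)\lambda_ja_jb_j\|E_j\|^2>0 .$$
This is impossible at a first zero. So $\|v_s\|$ increases strictly. By (3), $F_s\to F_*$, and hence $\|F_s\|\le\|F_*\|$.

Let $\perp$ denote the component orthogonal to $e$. If $\mu a_1<1$, then (4) gives $\|F_s^\perp\|\le\mu a_1\|F_*^\perp\|$. If $\mu a_1\ge1$, the same bound follows from $\|F_s^\perp\|^2\le\|F_*\|^2-\|E_1\|^2$. This is the claim about the angle.

As $k(x,\cdot)$ is a unit vector, $\hat v_s(x)\ge\cos(\omega+\arccos e(x))$, which proves (a). In case (b), $\mathbf K$ has at most two eigenvalues. So $v_s$ is a nonnegative combination of $e$ and $F_*$, and both are positive on $Z$. ∎

### A.2 Rescaling and the Initial Kernel

Until we reach case (C), let $D=L-1$. Put $A=\varepsilon\sqrt{m/d}$ and $B=A^{-1/D}$. Write $W_1=AV$ and $W_{\ell+1}=BU_\ell$ for $1\le\ell\le D$. Then
$$h_0=\phi(x)=\sigma(Vx),\qquad z_\ell=U_\ell h_{\ell-1},\qquad h_\ell=\sigma(z_\ell),\qquad f=z_D .$$
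A gradient $g$ of $f$ with respect to $U=(U_\ell)$ has blocks $\delta_\ell h_{\ell-1}^\top$. Here $(\delta_\ell)$ is a convex combination of solutions of $\delta_D=1$, $\delta_\ell=\Gamma_\ell U_{\ell+1}^\top\delta_{\ell+1}$, where $\Gamma_\ell={\rm diag}\,\sigma'(z_\ell)$. An index $i$ means evaluation at $x_i$.

A prime on a time-dependent quantity denotes its derivative in $\tau=t/B^2$. Set $\nu=B/A$ and $\eta=\varepsilon/B$. Then
$$U'=\frac1n\sum_ir_ig_i,\qquad V'=\frac{\nu^2}n\sum_ir_i\nabla_Vf_i,$$
$$B^2\,\Theta(x',x)=\langle g(x'),g(x)\rangle+\nu^2\langle\nabla_Vf(x'),\nabla_Vf(x)\rangle. \tag{5}$$
The entries of $V(0)$ and $U_\ell(0)/\eta$ have variance $2/m$. Also $\eta^D=\varepsilon^L\sqrt{m/d}$ and $\nu\eta=\sqrt{d/m}$. So $\eta\to\infty$ in (A), $\eta\to0$ in (B), and $\nu\to0$ in both.

We will use the following trapping bound. Suppose $\nu\le1$ and $[\langle g_i,g_j\rangle]\succeq\lambda I$ on an interval starting at $\tau$. On this interval $-\mathcal L'=\|U'\|_F^2+\nu^{-2}\|V'\|_F^2\ge2\lambda\mathcal L/n$. So $\mathcal L$ decays exponentially there, and
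$$\text{the path of }(U,V)\text{ has length at most }\sqrt{2n\mathcal L(\tau)/\lambda}. \tag{6}$$

**Lemma A.1.** With probability tending to one, $\|V(0)\|\le3$ and $\|U_\ell(0)\|\le3\eta$, and at time zero, for $x,x'\in Z$,
$$\langle h_\ell(x),h_\ell(x')\rangle=\eta^{2\ell}(\rho_{\ell+1}+o(1))\quad(0\le\ell<D),\qquad f(x)=o(\eta^D),$$
$$\langle g(x),g(x')\rangle=\eta^{2D-2}\big(D\,S_{\rm el}(x',x)+o(1)\big).$$
Moreover, for each $\xi>0$ there is $\zeta>0$ for which the following holds with probability tending to one. Whenever $\|V-V(0)\|\le\zeta$ and all $\|U_\ell-U_\ell(0)\|\le\zeta\eta$, every $g(x)$ with $x\in Z$ is within $\xi\eta^{D-1}$ of its initial value.

*Proof.* By homogeneity take $\eta=1$. The norm bounds are the usual ones for Gaussian matrices. The forward statements follow from the law of large numbers, one layer at a time.

Condition on the forward passes of $Z$. Then $U_\ell=U_\ell Q_\ell+\hat U_\ell(I-Q_\ell)$, where $Q_\ell$ projects on the span of $h_{\ell-1}(Z)$ and the $\hat U_\ell$ are fresh independent copies. We claim that
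$$U_\ell^\top\delta_\ell=\hat U_\ell^\top\delta_\ell+o(1).$$
The term $Q_\ell\hat U_\ell^\top\delta_\ell$ is $o(1)$, because $Q_\ell$ has bounded rank and $\delta_\ell$ is independent of $\hat U_\ell$. The term $(U_\ell Q_\ell)^\top\delta_\ell$ is $o(1)$ for $\ell=D$, since $\|U_DQ_D\|=o(1)$. For $\ell<D$, downward induction gives $\delta_\ell=\Gamma_\ell\hat U_{\ell+1}^\top\delta_{\ell+1}+o(1)$. This vector has $o(1)$ projection on the range of $U_\ell Q_\ell$, which is fixed by the conditioning and has bounded dimension. The claim follows.

The law of large numbers now gives $\langle\delta_\ell(x),\delta_\ell(x')\rangle=\kappa'(\rho_\ell)\langle\delta_{\ell+1}(x),\delta_{\ell+1}(x')\rangle+o(1)$. This yields the kernel.

A perturbation of size $\zeta$ moves $z_\ell$ by at most $C\zeta$. With probability tending to one, at most $C\sqrt\zeta\,m$ initial coordinates have modulus below $\sqrt{\zeta/m}$. At most $C\zeta m$ others can reach zero. So $\Gamma_\ell$ changes in at most $C\sqrt\zeta\,m$ places. By the claim, the initial $U_{\ell+1}^\top\delta_{\ell+1}$ is an isotropic Gaussian vector up to $o(1)$. Its largest $C\sqrt\zeta\,m$ coordinates therefore have a norm that tends to zero with $\zeta$. Downward induction on $\ell$ bounds the change of every $\delta_\ell$. ∎

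From now on we work on this event, and the argument is deterministic.

### A.3 The Speed of Escape

Define
$$q(\tau)=3\sqrt{nD}\,\eta+\int_0^\tau\|U'\|_F,\qquad N=\frac1n\sum_iy_if_i,\qquad G=\frac1n\sum_iy_ig_i .$$
Note that $\|U_\ell\|\le q$ for every $\ell$.

**Lemma A.2.** Let $\eta\to0$ and $\nu\le1$. There is a constant $q_1>0$ such that, for large $m$, $q$ reaches $q_1$ at a finite time $\tau_1$. On $[0,\tau_1]$,
$$r_i>0,\qquad q'\ge cq^{D-1},\qquad\|V-V(0)\|\le C\nu^2q^2 .$$
Moreover $N\ge cq^D$ on this interval once $q\ge C\eta$.

*Proof.* We work while $q\le q_1$ and $\|V-V(0)\|\le c_1$, for a small constant $c_1$. There $|f_i|+\|\nabla_Vf_i\|_F\le Cq^D$ and $\|g_i\|_F\le Cq^{D-1}$. In particular $r_i>0$ if $q_1$ is small. Whenever $\|G\|_F\ge cq^{D-1}$, these bounds and $D\ge2$ give
$$q'=\|G\|_F(1+O(q^2)),\qquad N'=\|G\|_F^2(1+O(q^2)),\qquad\|V'\|_F\le C\nu^2qq'. \tag{7}$$

*First stage.* While the path of $U$ has length at most $c_1\eta$, we have $\|h_{D-1,1}\|\ge\eta^{D-1}/2$. The last block of $G$ is $\frac1n\sum_iy_ih_{D-1,i}^\top$, a sum of nonnegative vectors. So $\|G\|_F\ge c\eta^{D-1}$, and (7) applies. Since $N(0)=o(\eta^D)$, this stage ends with $N\ge2c_2q^D$ for a constant $c_2>0$.

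*Second stage.* Euler's identity gives $\langle G,U\rangle=DN$. Each block of $G$ has rank at most $n$, so $|\langle G,U(0)\rangle|\le3\sqrt{nD}\,\eta\,\|G\|_F$. Hence
$$DN\le q\,\|G\|_F .$$
As long as $N\ge c_2q^D$, (7) therefore applies and yields
$$\frac{d\log N}{d\log q}\ge D-Cq^2 .$$
So $N/q^D$ stays above $2c_2e^{-Cq_1^2}$, which exceeds $c_2$ for small $q_1$.

Integrating the last bound in (7) gives $\|V-V(0)\|\le C\nu^2q^2<c_1$. Thus both provisional conditions persist until $q=q_1$. ∎

Lemma A.2 has the following consequence.

> **(∗)** If a function on $[0,\tau_1]$ is $O(q^{D-1})$ and is uniformly $o(1)$, then its integrals over subintervals are uniformly $o(1)$.

Indeed, for each fixed $q_0>0$, the times with $q\le q_0$ contribute at most $Cq_0$. The remaining times form an interval of bounded length.

### A.4 The Collapse to One Path

Given entrywise nonnegative unit vectors $u_1,\dots,u_{D-1}$, the scalar $u_D=1$, and a vector $v$, define the *chain*
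$$\bar U[v]=\big(u_1v^\top,\ \|v\|u_2u_1^\top,\ \dots,\ \|v\|u_Du_{D-1}^\top\big).$$
Write $\phi^0$ for $\phi$ at time zero.

**Lemma A.3.** Let $\eta,\nu\to0$, and fix $q_0\in(0,q_1]$. When $q=q_0$, there is a chain with $U=\bar U[v]+o(1)$ in operator norm, such that
$$cq_0\le\|v\|\le q_0,\qquad\langle v,\phi^0(x)\rangle\ge c\|v\|\quad(x\in Z).$$

*Proof.* All estimates in Steps 1 to 4 are uniform on $[0,\tau_1]$. Since $V=V(0)+o(1)$, the inner products of the vectors $\phi(x)$, $x\in Z$, lie in $[c,2]$. This holds even when the two vectors are taken at different times.

*Step 1: the weights are nearly nonnegative.* Put
$$P_\ell(\tau)=\int_0^\tau\frac1n\sum_jr_j\,(\delta_{\ell,j})_+\,h_{\ell-1,j}^\top .$$
For $\ell\ge2$, the entries of $P_\ell$ are nonnegative and non-decreasing in time. We claim that $U_\ell=P_\ell+o(1)$ for every $\ell$.

Suppose this holds for all layers above $\ell$, which is vacuous for $\ell=D$. Replacing their weights by the $P$'s in backpropagation gives a nonnegative vector. So $(\delta_{\ell,j})_-=o(1)$. Thus $U_\ell'-P_\ell'$ is both $o(1)$ and $O(q^{D-1})$. The claim follows from (∗) and $U_\ell(0)=o(1)$.

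*Step 2: present activations dominate past ones.* Let $p_{\ell,i}=P_\ell\cdots P_1\phi_i$. The vector $P_1\phi_i$ is an integral of the nonnegative vectors $\frac1nr_j(\delta_{1,j})_+$ against weights in $[c,2]$. The other $P$'s are nonnegative and non-decreasing. So, entrywise,
$$0\le p_{\ell,j}(\tilde\tau)\le C\,p_{\ell,i}(\tau)\qquad\text{for all }i,j\text{ and all }\tilde\tau\le\tau. \tag{8}$$
The map $\sigma$ is $1$-Lipschitz and fixes nonnegative vectors. Hence Step 1 gives $z_{\ell,i}=p_{\ell,i}+o(1)$ and $h_{\ell,i}=p_{\ell,i}+o(1)$.

*Step 3: closed gates have no outgoing weight.* Fix $\tau$, $i$ and $1\le\ell<D$. Let $\Pi$ project on the coordinates where $z_{\ell,i}(\tau)\le0$. Then $\Pi h_{\ell,i}(\tau)=0$, so $\Pi p_{\ell,i}(\tau)=o(1)$.

By (8), $\Pi h_{\ell,j}(\tilde\tau)=o(1)$ for all $j$ and all $\tilde\tau\le\tau$. Hence $U_{\ell+1}'\Pi=o(1)$ on $[0,\tau]$, and (∗) gives $U_{\ell+1}(\tau)\Pi=o(1)$. Since $I-\Gamma_{\ell,i}$ is supported on the range of $\Pi$,
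$$\delta_{\ell,i}=U_{\ell+1}^\top\delta_{\ell+1,i}+o(1).$$

*Step 4: the layers are balanced.* The derivative of $U_\ell U_\ell^\top-U_{\ell+1}^\top U_{\ell+1}$ is $X+X^\top$, where
$$X=\frac1n\sum_ir_i\big(\delta_{\ell,i}z_{\ell,i}^\top-U_{\ell+1}^\top\delta_{\ell+1,i}h_{\ell,i}^\top\big).$$
This is $O(q^D)$, and it is $o(1)$ by Steps 2 and 3. By (∗),
$$U_\ell U_\ell^\top=U_{\ell+1}^\top U_{\ell+1}+o(1). \tag{9}$$

*Step 5: the chain.* At $q=q_0$, put $\varrho=\|U_D\|\le q_0$. By (9), every layer has norm $\varrho+o(1)$. So $N\ge cq_0^D$ forces $\varrho\ge cq_0$.

Starting from $u_D=1$, define $u_{\ell-1}=P_\ell^\top u_\ell/\|P_\ell^\top u_\ell\|$. Suppose $U_\ell U_\ell^\top=\varrho^2u_\ell u_\ell^\top+o(1)$, as is true for $\ell=D$. Then $(I-u_\ell u_\ell^\top)U_\ell=o(1)$ and $\|U_\ell^\top u_\ell\|=\varrho+o(1)$. With Step 1, this gives $U_\ell=\varrho\,u_\ell u_{\ell-1}^\top+o(1)$. By (9), the supposition passes to layer $\ell-1$.

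The vectors $u_1,\dots,u_{D-1}$ are nonnegative. The unit vector $u_0$ is a nonnegative mixture of past features $\phi_j$, so $\langle u_0,\phi^0(x)\rangle\ge c$ on $Z$. Take $v=\varrho u_0$. ∎

The gradient of a ReLU net is discontinuous, but it obeys a Lipschitz bound at a chain. At $\bar U[v]$ and input $\phi^0$, the net with its gates removed has output and gradient
$$\bar f=\|v\|^{D-1}\langle v,\phi^0\rangle,\qquad\bar g=\|v\|^{D-1}\big(u_1(\phi^0)^\top,\ \langle\hat v,\phi^0\rangle u_2u_1^\top,\ \dots,\ \langle\hat v,\phi^0\rangle u_Du_{D-1}^\top\big). \tag{10}$$

**Lemma A.4.** Suppose $\|v\|,\|\phi^0\|\le M$ and $\langle v,\phi^0\rangle\ge1/M$. Suppose also that $\|\phi-\phi^0\|$ and all $\|U_\ell-\bar U_\ell[v]\|$ are at most $\zeta\le1$. Then every gradient satisfies $|f-\bar f|+\|g-\bar g\|_F\le C_M\zeta$.

*Proof.* Forward induction shows that $z_\ell$ and $h_\ell$ are within $C_M\zeta$ of $\alpha_\ell u_\ell$, where $\alpha_\ell=\|v\|^{\ell-1}\langle v,\phi^0\rangle\ge1/C_M$. Let $\Pi$ project on the coordinates with $z_\ell\le0$. Since $u_\ell\ge0$, we have $\alpha_\ell\|\Pi u_\ell\|\le\|z_\ell-\alpha_\ell u_\ell\|$. So $\|\Gamma_\ell u_\ell-u_\ell\|\le C_M\zeta$. Backward induction now shows that $\delta_\ell$ is within $C_M\zeta$ of $\|v\|^{D-\ell}u_\ell$. ∎

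### A.5 Proof of Theorem 3.2

**Case (A).** In the neighbourhood of Lemma A.1, the second term of (5) is $O(\nu^2\eta^{2D})=o(\eta^{2D-2})$. So $S_{\rm rel}$ is within $\xi$ of $S_{\rm el}$ there, if $\zeta$ is small.

The matrix $[S_{\rm el}(x_i,x_j)]$ is positive definite. Indeed, all its terms are positive semidefinite, and the term $\ell=1$ is a positive multiple of the Schur product of $[\kappa(\langle x_i,x_j\rangle)]$ with a correlation matrix. Thus (6) applies in this neighbourhood with $\lambda=c\eta^{2D-2}\to\infty$. The initial risk is bounded in probability because $\varepsilon\le1$. So the trajectory never leaves the neighbourhood.

**Case (B), early times.** Let $t_1$ be the time at which the path of $U$ has length $\zeta\eta$. By Lemma A.2, $V$ has moved by $o(1)$ until then. The first paragraph of case (A) gives item 1.

**Case (B), up to $\bar s$.** Choose $s_*<\min(\xi,\bar s)$ so small that, on $[0,s_*]$, $|F_s(x_i)|\le y_i/4$ and the risk of $F_s$ is within $\xi/2$ of the risk of $F_0$. Then take a small constant $q_0$. Let $v$ be given by Lemma A.3, at the time $\tau_0$ when $q=q_0$. Solve
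$$\frac{d\tilde v_s}{ds}=\frac1n\sum_i\big(y_i-\|\tilde v_s\|^{D-1}\langle\tilde v_s,\phi_i^0\rangle\big)\phi_i^0,\qquad\tilde v_0=v .$$

The Gram matrix of $\phi^0(Z)$ converges to that of $k$. So we can embed the span of the $k(x,\cdot)$, $x\in Z$, isometrically in $\mathbb R^m$ with $k(x,\cdot)=\phi^0(x)+o(1)$. Grönwall's inequality gives
$$\|\tilde v_s-v_s\|\le Cq_0+o(1)\qquad(0\le s\le\bar s), \tag{11}$$
where $C$ does not depend on $q_0$.

On $[0,s_*]$ the residuals of $\tilde v_s$ are positive, so $\langle\tilde v_s,\phi^0(x)\rangle$ increases from a value of at least $cq_0$. On $[s_*,\bar s]$ it is bounded below by (11), because $\bar s<s_+$. Hence Lemma A.4 applies along this whole curve, with one constant $M$.

Define the clock by $s(\tau_0)=0$ and $s'=\|\tilde v_s\|^{D-1}$. It reaches $\bar s$ in a time that is bounded independently of $m$. By (10), the chain $\bar U=\bar U[\tilde v_{s(\tau)}]$ satisfies exactly
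$$\bar U'=\frac1n\sum_i(y_i-\bar f_i)\,\bar g_i .$$
Let $\Delta=\|V-V(0)\|+\max_\ell\|U_\ell-\bar U_\ell\|$. Then $\Delta(\tau_0)=o(1)$, and Lemma A.4 gives $\Delta'\le C(\Delta+\nu^2)$ while $\Delta\le1$. So $\Delta=o(1)$ until the clock reaches $\bar s$. By (5) and (10),
$$B^2\Theta(x',x)=\|\tilde v\|^{2D-2}\left(\langle\phi^0(x'),\phi^0(x)\rangle+(D-1)\frac{\langle\tilde v,\phi^0(x')\rangle\langle\tilde v,\phi^0(x)\rangle}{\|\tilde v\|^2}\right)+o(1).$$

Let $t_*$ and $\bar t$ be the times at which the clock reads $s_*$ and $\bar s$. Between them, $\|v_s\|\ge\|v_{s_*}\|$. So (11) shows that $S_{\rm rel}$ and $f$ are within $Cq_0+o(1)$ of $S_s$ and $F_s$. Taking $q_0$ small proves items 2 and 3.

**Case (B), all later times.** Suppose the curve stays positive. By Lemma 3.1, $v_s$ converges to a limit that is positive on $Z$. Run the argument above with $\bar s$ large and then $q_0$ small, so that $\mathcal L(w_{\bar t})$ is as small as we wish.

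At the chain $\bar U[\tilde v_{\bar s}]$, Lemma A.4 holds with an $M$ that depends only on the limit of $v_s$. By (10), the Gram matrix of the $\bar g_i$ there is at least $c\mathbf K$. So $[\langle g_i,g_j\rangle]\succeq cI$ on a neighbourhood of this chain, with radius and constant independent of $\bar s$ and $q_0$.

By (6), the trajectory never leaves this neighbourhood, $\mathcal L\to0$, and the rest of the path has length at most $C\sqrt{\mathcal L(w_{\bar t})}$. By Lemma A.4, $S_{\rm rel}$ and $f$ change by an arbitrarily small amount after $\bar t$. So do $S_s$ and $F_s$ after $\bar s$. Extend the clock by $s(t)=\bar s+t-\bar t$.

**Case (C).** Now $A\to0$. First rescale with $B=A$ and $\tau=A^{L-2}t$. This gives the equations of Section A.2 with $\nu=1$ and $\eta=\sqrt{d/m}$, except that the rescaled output is multiplied by $A^L$ inside the residuals. That only reduces the errors in (7), so Lemma A.2 holds. Item 1 follows as before.

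When $q=q_1$, the original weights satisfy
$$\|W_\ell\|\le4A\quad(1\le\ell\le L),\qquad\frac1n\sum_iy_if(x_i;w)\ge cA^L .$$
Restart at this time with $D=L$, $U_\ell=W_\ell$, $\phi(x)=x$, $\eta=2A$ and no matrix $V$. We already have $N\ge cq^D$, so the second stage in the proof of Lemma A.2 applies directly.

From there on, the proofs use only three facts about the features $\phi$: they move by $o(1)$, their inner products converge to a positive kernel $k$, and $\mathbf K$ is invertible. These hold with $k(x,x')=\langle x,x'\rangle$. So Lemmas A.3 and A.4 and the proof of case (B) apply. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 4.1

Let $D=L-1\ge2$. For $x\neq x'$ we have $0\le\rho_1<1$. The function $\kappa$ is convex, with $\kappa(0)=1/\pi$ and $\kappa(1)=1$. So $1-\rho_{\ell+1}\ge(1-1/\pi)(1-\rho_\ell)$ for $\ell\ge1$. Since $0\le\kappa'\le1$,
$$1-S_{\rm el}\ge\frac1D\sum_{\ell=1}^D(1-\rho_\ell)\ge(1-\rho_1)\frac\pi D\Big(1-\big(1-\tfrac1\pi\big)^D\Big)>\frac{\pi(1-\rho_1)}{\pi+D-1}=1-S_{\rm in}.$$
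The strict step is Bernoulli's inequality $(1+\frac1{\pi-1})^D>1+\frac D{\pi-1}$.

Now fix $n$ and let $d\to\infty$. In probability, the training inputs become orthogonal to one another and to the test inputs, and $y_i/y_j\to1$. So $\mathbf K\to(1-\frac1\pi)I+\frac1\pi\mathbf 1\mathbf 1^\top$, and the direction of $y$ tends to the Perron vector of this limit. Hence $\omega\to0$.

At a test input,
$$e(x)\to\frac{n/\pi}{\sqrt{n+n(n-1)/\pi}},$$
and the limit at a training input is larger. By Lemma 3.1, the curve stays positive and $|\hat v_s(x)-e(x)|\le\omega$ for all $s$. The displayed value tends to $1/\sqrt\pi$ as $n\to\infty$. Substituting this in (2) gives $S_{\rm in}$. ∎

### B.2 Proof of Theorem 4.2

If $y$ is an eigenvector of $\mathbf K$, then $F_*$ is an eigenfunction of the operator $H$ of Section A.1, and $\hat v_s$ is constant. So 2 implies 3. Clearly 3 implies 1.

Assume 1, and take $s<\tilde s$ in the given interval. For $x\in O$, the function $x'\mapsto S_{\tilde s}(x',x)-S_s(x',x)$ is nonnegative on $O$ and vanishes at $x'=x$. So its gradient vanishes there. Since $k(\cdot,x)$ is differentiable with a maximum at $x$,
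$$\nabla_{x'}S_s(x',x)\big|_{x'=x}=\tfrac12\nabla\log\big(1+(D-1)\hat v_s(x)^2\big).$$
Hence, on some open set and for some constant $\beta$,
$$1+(D-1)\hat v_{\tilde s}^2=\beta\,\big(1+(D-1)\hat v_s^2\big). \tag{12}$$
Both sides are real analytic on $\mathbb S^{d-1}\setminus\{\pm x_i\}$, which is connected for $d\ge3$. So (12) holds on the whole sphere.

Write $\hat v_s=\sum_ic_i(s)k(x_i,\cdot)$. Along a great circle through $x_i$, at signed angle $\theta$ from it,
$$k(x_i,\cdot)=\cos\theta+\frac{|\theta|^3}{3\pi}+O(|\theta|^5),$$
while the other terms of $\hat v_s$ are analytic near $x_i$. Comparing the jumps of the third derivative in (12) gives
$$c_i(\tilde s)\,\hat v_{\tilde s}(x_i)=\beta\,c_i(s)\,\hat v_s(x_i).$$
Sum over $i$ and use $\sum_ic_i(s)\hat v_s(x_i)=\|\hat v_s\|^2=1$. This gives $\beta=1$. So $\hat v_s^2$ is constant on the interval, and by continuity in $s$ so is $\hat v_s$. Call it $\hat v$.

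Then $\dot v=HF_*-\|v_s\|^DH\hat v$ is parallel to $\hat v$ throughout the interval, while $\|v_s\|$ increases strictly. So $H\hat v$ and $HF_*$ are both parallel to $\hat v$. Since $H$ is invertible on the span of the $k(x_i,\cdot)$, $F_*$ is an eigenfunction of $H$. Equivalently, $y$ is an eigenvector of $\mathbf K$. ∎
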